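# On-line Learning of Smooth Functions from a Few Bits per Trial

Claude

*Autonomous unpublished manuscript*

## Abstract

Kimber and Long showed that a function on $[0,1]$ whose derivative has 2-norm at most 1 can be learned on-line with total squared error 1, which is optimal, if every trial reveals the exact function value. We show that exact values are almost unnecessary. If the learner may make only $b$ comparisons per trial, the optimal total squared error is finite already for $b=1$, and it equals $1+2^{-2^{\Theta(b)}}$ as $b$ grows. We prove convergence to the exact-value optimum for all loss exponents and derivative norms greater than 1. We also give a single one-bit algorithm that matches, up to constants, the worst-case loss of linear interpolation on every individual continuous target.

## 1 Introduction

Our setting is the on-line model studied by Kimber and Long [7]. A function $f:[0,1]\to\mathbf R$ is hidden from a learning algorithm $A$. On trial $t$, the algorithm is given a point $x_t$, makes a prediction $\hat y_t$, and is told $f(x_t)$. Its loss on $\sigma=(x_1,\dots,x_m)$ is

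$$L_p(A,f,\sigma)=\sum_{t=2}^m|\hat y_t-f(x_t)|^p .$$

For a class $\mathcal F$, let $\mathrm{opt}_p(\mathcal F)$ be the infimum over $A$ of the worst-case loss over all $f\in\mathcal F$ and all finite $\sigma$. Let $\mathcal F_q$ consist of the absolutely continuous $f$ with $\|f'\|_q\le1$.

The algorithm LININT interpolates linearly between the examples it has seen, and uses the nearest example outside their range. The main positive theorem of [7] is that its total squared error on $\mathcal F_2$ is at most 1, so that $\mathrm{opt}_2(\mathcal F_2)=1$. The constant cannot be lowered. However, the theorem gives the learner infinitely many bits on every trial, and this is the hypothesis we weaken.

A *$b$-bit algorithm* is not told $f(x_t)$. After predicting, it may make up to $b$ successive *comparisons*. In each, it names a threshold $\theta$ and receives $\xi\in\{-1,1\}$ with $\xi\,(f(x_t)-\theta)\ge0$. Ties are answered adversarially. Since $\mathcal F_q$ contains all constants, some normalization is needed. We let the uncharged first trial reveal $f(x_1)$, as in [7], and subtract this value. Thus, for $f\in\mathcal F_q$, we may assume that $f(x_1)=0$ and $|f|\le1$. Let $\mathrm{opt}^{(b)}_p(\mathcal F)$ be the optimum over $b$-bit algorithms.

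The number $b$ stays fixed however long the sequence is. Rounding to a fixed precision is therefore useless: by repeating one point, an adversary would force infinite loss.

Our main result is that there are absolute constants $c,C>0$ such that, for every $b\ge1$,

$$1+\tfrac13\,10^{-40\cdot 2^{6b}}\ \le\ \mathrm{opt}^{(b)}_2(\mathcal F_2)\ \le\ 1+C\,2^{-c\,2^{b/2}} .$$

Hence $\Theta(\log\log(1/\epsilon))$ bits per trial are necessary and sufficient for total squared error $1+\epsilon$. The value found in [7] is the limit as $b\to\infty$, and no finite $b$ attains it.

Next, for all $p,q>1$, we show that $\mathrm{opt}^{(1)}_p(\mathcal F_q)$ is finite and that $\mathrm{opt}^{(b)}_p(\mathcal F_q)$ tends to $\mathrm{opt}_p(\mathcal F_q)$ at least exponentially fast.

Our last theorem assumes no smoothness. It concerns an algorithm VOTE that has no parameters and learns only whether each prediction was high or low. For every continuous $f:[0,1]\to[-1,1]$, every $p\ge1$ and every $\sigma\in[0,1]^m$, if at most $k$ answers are false, then

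$$L_p(\mathrm{VOTE},f,\sigma)\le C^p\Big(1+k+\sup_{\tau\in[0,1]^m}L_p(\mathrm{LININT},f,\tau)\Big),$$

where $C$ is absolute. So every worst-case bound for LININT on such functions survives, up to constants, with one bit of feedback.

We do not determine the constant in the double exponent, and we do not address running time.

Faber and Mycielski [4] first proved $\mathrm{opt}_2(\mathcal F_2)\le1$. After [7], Long [10] showed that the optimal absolute loss over $m$ trials is $\Theta(\sqrt{\log m})$ for $q\ge2$. Geneson and Zhou [5] proved that $\mathrm{opt}_{1+\epsilon}(\mathcal F_q)=\Theta(\epsilon^{-1/2})$ for $q\ge2$ and that $\mathrm{opt}_2(\mathcal F_{1+\epsilon})=\Theta(1/\epsilon)$. Xie [13] proved finiteness for all $p,q>1$, and also allowed a known number of false values. All of these papers use real-valued feedback.

Learning from high/low answers is known as contextual search; see [9] for linear and other finite-dimensional classes. For Lipschitz functions on an interval, Mao, Paes Leme and Schneider [11] obtained absolute loss $O(\log m)$, and Zuo [14] obtained $O(k\log m)$ with $k\ge1$ false answers. Their algorithms use the Lipschitz constant to bound the variation of $f$ on each small cell. A function in $\mathcal F_2$ may instead be arbitrarily steep at unknown places.

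Several ingredients of VOTE are borrowed. It is a weighted majority algorithm [8]. Its median with a tolerance window comes from Paes Leme, Podimata and Schneider [12]. Putting all accuracies into one vote is an idea of Dewasurendra [3], who used it to prove entropy-integral bounds for learning from demonstrations. The initial weights follow adaptive dyadic approximation [1] and tree coding [2], and the numbers $\beta_I$ below are analogous to those of Jones [6]. Mere finiteness for $b=1$ might be expected from [1] and [3]. Our main contributions are the doubly exponential law and the target-by-target comparison with LININT.

## 2 A negative result

We first show that no finite number of bits gives loss exactly 1. The adversary collects nearly a full unit of loss on one trial. It spends the rest of its budget on a bump whose order of magnitude the learner cannot identify in time.

**Theorem 1** *For every $b\ge1$, $\ \mathrm{opt}^{(b)}_2(\mathcal F_2)\ge1+\frac13\,10^{-40\cdot2^{6b}}$.*

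**Proof:** Let $M=10\cdot2^{6b}$. For $1\le i\le M$, put $v_i=100^{-i}$ and $a_i=\sqrt{1-4v_i^2}$. Let $f_i$ be linear on each half of $[0,1]$, with

$$f_i(0)=0,\qquad f_i(1/2)=a_i/2+v_i,\qquad f_i(1)=a_i .$$

Then $\int_0^1 (f_i')^2=a_i^2+4v_i^2=1$, so the $2M$ functions $\pm f_i$ lie in $\mathcal F_2$. Let $\sigma$ consist of $0$, then $1$, then six copies of $1/2$. Fix a $b$-bit algorithm $A$.

The prediction on trial 2 is the same for all these targets. So its squared errors for $f_i$ and $-f_i$ sum to at least $2a_i^2=2-8v_i^2$.

Over all possible answers, $A$ can make at most $\sum_{j=1}^6 2^{bj}\le M/5$ different predictions on the last six trials. Since $0\le1-a_i\le4v_i^2$, every number within $0.9v_i$ of $f_i(1/2)$ lies in $\frac12+[0.08v_i,\,1.9v_i]$. These intervals and their negatives are pairwise disjoint. Hence at least $9M/5$ of the targets $\pm f_i$ cause an error of at least $0.9v_i$ on each of the last six trials. Therefore

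$$\frac1{2M}\sum_{i,\pm}\frac{L_2(A,\pm f_i,\sigma)-1}{v_i^2}\ \ge\ -4+\frac9{10}\cdot6\cdot0.81\ >\ \frac13 .$$

Some target thus has loss at least $1+v_M^2/3$. ∎

The proof only counts possible answers, so it also applies when comparisons are replaced by arbitrary yes/no questions.

## 3 Positive results for squared error

We first construct the one-bit algorithm. We then run copies of it on short intervals, where its large constants do no harm, and use approximate linear interpolation to move between those intervals. Some lemmas are stated for general $p$ for later use.

A *dyadic interval* is an interval $[i2^{-n},(i+1)2^{-n}]\subseteq[0,1]$, and its *children* are its two halves. Given a continuous $f:[0,1]\to[-1,1]$ and a dyadic $I$, let $\ell_I$ be the affine function that agrees with $f$ at the endpoints of $I$. Define

$$D_I(x)=|f(x)-\ell_I(x)|,\qquad \beta_I=\min_{\ell\text{ affine}}\ \max_{x\in I}|f(x)-\ell(x)| .$$

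Then $\beta_I\le1$ and $\beta_I\le\max_I D_I\le2\beta_I$. Also, $\beta_K\le\beta_I$ whenever $K\subseteq I$. By uniform continuity, only finitely many $\beta_I$ exceed any given positive number. Let $B_p(f,m)$ be the sum of the $m$ largest of the numbers $\beta_I^p$.

For $j\ge3$, let $\eta_j=2^{-j}$ and $G_j=\eta_j\mathbf Z\cap[-1,1]$. The following random procedure generates a piecewise linear function $h$.

1. Choose a *level* $j\ge3$ with probability $2^{2-j}$. Choose $h(0)$ and $h(1)$ independently and uniformly from $G_j$. Process $[0,1]$.
2. To process an interval, toss a fair coin. On heads, make $h$ affine there. On tails, let $\bar v$ be the average of the two endpoint values. Choose the midpoint value $v\in G_j$ with probability proportional to $(1+|v-\bar v|/\eta_j)^{-2}$, and process both children.

An *expert* is a terminating outcome $E$ of this procedure, and $\pi(E)$ is its probability. There are countably many experts, and their probabilities sum to at most 1.

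**Lemma 2** *For every continuous $f:[0,1]\to[-1,1]$ and every $j\ge3$, there is an expert $E$ of level $j$ whose function $h$ satisfies $\max|h-f|\le3\eta_j$, and for which*

$$\log_2\frac1{\pi(E)}\le 3j+3+\sum_{I:\,\beta_I>\eta_j}\Big(8+2\log_2\frac{\beta_I}{\eta_j}\Big).$$

**Proof:** Write $\eta=\eta_j$. Split exactly the intervals with $\beta_I>\eta$. These form a finite set, say of size $n$, that contains the ancestors of its members. Whenever a value must be chosen, round the value of $f$ to a nearest point of $G_j$. On each final interval $I$, we have $|h-\ell_I|\le\eta/2$ and $|\ell_I-f|\le2\eta$, which proves the first claim.

The level contributes $j-2$ to $\log_2(1/\pi(E))$. The two endpoint values contribute at most $2(j+2)$, and the coins contribute $2n+1$.

At the midpoint of a split interval $I$, we have $|v-\bar v|\le2\beta_I+\eta$, so $1+|v-\bar v|/\eta\le4\beta_I/\eta$. The normalizing sum in step 2 is at most $2\sum_{i\ge1}i^{-2}<4$. This midpoint therefore contributes at most $6+2\log_2(\beta_I/\eta)$. Adding the contributions gives the bound. ∎

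We can now define VOTE. Let $\psi$ be the odd continuous function that is $0$ on $[0,3]$, affine on $[3,4]$, and $1$ on $[4,\infty)$. Each expert has a weight $w_E$, initially $\pi(E)$. On trial $t$, the *stake* of an expert with level $j$ and function $h$ is

$$a_E(\theta)=\psi\big((h(x_t)-\theta)/\eta_j\big).$$

The function $\sum_Ew_Ea_E(\theta)$ is continuous, nonnegative at $\theta=-1$, and nonpositive at $\theta=1$. VOTE predicts its least zero $\hat y_t$ in $[-1,1]$. It makes one comparison, with threshold $\hat y_t$, receives $\xi$, and updates

$$w_E\leftarrow w_E\big(1+\tfrac12\,\xi\,a_E(\hat y_t)\big).$$

The weights remain positive, and their sum is unchanged whether or not the answer is true.

**Lemma 3** *Let $f:[0,1]\to[-1,1]$ be continuous and let $p\ge1$. In any $m$ trials with at most $k$ false answers, the errors $e_t=|\hat y_t-f(x_t)|$ of VOTE satisfy*

$$\sum_{t=1}^m e_t^p\le2^p(60+6k)+48\cdot16^p\,B_p(f,m).$$

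**Proof:** Let $N_j$ count the trials with $e_t>8\eta_j$, and let $E$ be the expert of Lemma 2. Whenever $a_E(\hat y_t)\ne0$, the difference $f(x_t)-\hat y_t$ is nonzero and has the same sign as $a_E(\hat y_t)$. So a true answer never decreases $w_E$. If also $e_t>8\eta_j$, then $|a_E(\hat y_t)|=1$, and a true answer multiplies $w_E$ by $3/2$. A false answer multiplies it by at least $1/2$. Thus

$$\pi(E)\,(3/2)^{N_j-k}\,2^{-k}\le1,$$

which gives $N_j\le2\log_2(1/\pi(E))+3k$.

Let $\beta_1,\dots,\beta_m$ be the $m$ largest of the $\beta_I$. We claim that

$$N_j\le6j+6+3k+\sum_{i\le m:\ \beta_i>\eta_j}\Big(16+4\log_2\frac{\beta_i}{\eta_j}\Big).\tag{1}$$

If at most $m$ intervals have $\beta_I>\eta_j$, this follows from Lemma 2. Otherwise the sum has $m$ terms, and (1) follows from $N_j\le m$.

Since $e_t\le2$, every nonzero error lies in $(8\eta_j,16\eta_j]$ for some $j\ge3$. Hence $\sum_te_t^p\le\sum_{j\ge3}(16\eta_j)^pN_j$. The terms $6j+6+3k$ in (1) contribute at most

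$$2^p\sum_{i\ge0}2^{-i}(6i+24+3k)=2^p(60+6k).$$

For a fixed $\beta>0$, list the powers of two below $\beta$ in decreasing order, starting with index $0$. The $i$th one, $\eta$, satisfies $2^i<\beta/\eta\le2^{i+1}$. So $\beta$ contributes at most

$$(16\beta)^p\sum_{i\ge0}2^{-i}(20+4i)=48(16\beta)^p .$$

Summing over $\beta_1,\dots,\beta_m$ finishes the proof. ∎

For an absolutely continuous $h$ on an interval $W$ and $1<q<\infty$, define

$$\omega_q(h,W)=|W|^{1-1/q}\Big(\int_W|h'|^q\Big)^{1/q}.$$

By Hölder's inequality, any two values of $h$ on $W$ differ by at most $\omega_q(h,W)$. In Lemmas 4 and 6, the loss includes the first trial.

**Lemma 4** *Let $1<q\le p<\infty$, and let $h:W\to[-R,R]$ be absolutely continuous. Rescaled to this domain and range, and given true answers, VOTE has $p$-loss at most $C(R^p+\omega_q(h,W)^p)$, where $C$ depends only on $p$ and $q$.*

**Proof:** The rescaled target $f:[0,1]\to[-1,1]$ has $\|f'\|_q=\omega_q(h,W)/R$. We have $\beta_I^q\le|I|^{q-1}\int_I|f'|^q$. Summing over the intervals of each length gives

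$$\sum_I\beta_I^q\le\frac{\|f'\|_q^q}{1-2^{1-q}} .$$

Since $\sum_I\beta_I^p\le(\sum_I\beta_I^q)^{p/q}$, Lemma 3 gives the claim after multiplication by $R^p$. ∎

Taking $p=q=2$, $R=1$ and $W=[0,1]$ gives the following.

**Corollary 5** $\mathrm{opt}^{(1)}_2(\mathcal F_2)<\infty$.

To approach the constant 1, we need a version of Lemma 4 in which the size of the target is unknown.

**Lemma 6** *For each interval $W$ and integer $n\ge1$, there is a 3-bit algorithm $\mathrm{LOCAL}(W,n)$ with the following property. Let $1<q\le p<\infty$ and $\omega=\omega_q(h,W)$. Suppose that $|h(a)|\le\Delta$ for some $a\in W$, where $\Delta\ge2^{-n}$ and $\Delta+\omega\le8$. Then the $p$-loss on $h$ is at most $Cn(\Delta^p+\omega^p)$, where $C$ depends only on $p$ and $q$.*

**Proof:** Start with $R=2^{-n}$ and run VOTE with range $[-R,R]$. On each trial, also make comparisons with $R$ and $-R$. If an answer says that $h(x_t)\ge R$ or that $h(x_t)\le-R$, double $R$ and begin a new run of VOTE.

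We have $|h|\le\Delta+\omega$, so $R$ is doubled only when $R\le\Delta+\omega\le8$. There are therefore at most $n+5$ runs, and $R\le2(\Delta+\omega)$ throughout.

A trial that causes a doubling has error at most $2(\Delta+\omega)$. On the other trials of a run, $h$ agrees with its truncation to $[-R,R]$. Truncation does not increase $\omega_q$, so Lemma 4 bounds the loss on those trials by $C(R^p+\omega^p)$. Summing over the runs gives the result. ∎

The next lemma reads a number in floating-point form.

**Lemma 7** *Let $n,N\ge1$ be integers. With $\lceil\log_2(2(n+1)N+1)\rceil$ comparisons, any $v\in[-2,2]$ can be estimated to within $|v|/N+2^{-n}$.*

**Proof:** Divide $[-2,2]$ into the piece $[-2^{-n},2^{-n}]$ and $N$ equal pieces of each interval $\pm[2^i,2^{i+1}]$, for $-n\le i\le0$. Find a piece containing $v$ by binary search, and output its midpoint. ∎

Write $J_W[f]=\int_W(f')^2$ and $J[f]=J_{[0,1]}[f]$. For $t\ge2$, let $d_t=\min_{i<t}|x_t-x_i|$, and let $\lambda_t$ be the absolute error that LININT would make if given exact values. We use the following inequality from [7, Lemmas 9 and 10]:

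$$\sum_{t\ge2:\ d_t>0}\frac{\lambda_t^2}{d_t}\le J[f].\tag{2}$$

It holds for all absolutely continuous $f$, since linear interpolation does not increase $J$, by the Cauchy–Schwarz inequality. If $d_t=0$, then $\lambda_t=0$.

Call a trial a *jump* if $d_t>1/2$. There is at most one jump, because $[0,1]$ has no three points at mutual distances greater than $1/2$. Define the *slack* $s$ to be $1-\lambda_t^2$ if trial $t$ is a jump, and $1$ if there is no jump. The next lemma shows that everything except the jump's error is controlled by the slack.

**Lemma 8** *Let $f\in\mathcal F_2$ with $f(x_1)=0$.*

(a) *The trials $t\ge2$ other than the jump satisfy $\sum\lambda_t^2\le s/2$.*

(b) *At the points before the jump (all points, if there is no jump), $|f|\le s$, and $f$ agrees with a function $g$ such that $J[g]\le s$.*

(c) *Suppose that the jump occurs at $x^*$. Let $r(x)=\pm(x-x_1)$, with the sign chosen so that $r(x^*)f(x^*)\ge0$. Then $J[f-r]\le8s$.*

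**Proof:** By (2), the trials other than the jump have $\sum\lambda_t^2/d_t\le s$. They also have $d_t\le1/2$, which gives (a). If there is no jump, then (b) holds with $g=f$.

Now suppose there is a jump at $x^*$. All earlier points lie on one side of $x^*$; by symmetry, assume they lie to its left. Let $u$ be the largest of them, and put $K=[u,x^*]$ and $y=f(x^*)-f(u)$. Then

$$1-s=y^2\le|K|\,J_K[f].$$

Both factors on the right are at most 1. Hence

$$1-|K|\le s,\qquad J[f]-J_K[f]\le s.\tag{3}$$

The earlier points, including $x_1$, lie in $[0,u]$. By (3) and Cauchy–Schwarz, $|f|\le s$ there. The function $g(x)=f(\min\{x,u\})$ completes the proof of (b).

For (c), we may assume, after negating $f$ if necessary, that $r(x)=x-x_1$ and $f(x^*)\ge0$. If $y\ge0$, then

$$\int_K(f'-1)^2=J_K[f]-2y+|K|\le2-2y\le2s .$$

Outside $K$, use $(f'-1)^2\le2(f')^2+2$ and (3) to bound the integral by $4s$.

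If $y<0$, then $|y|\le f(u)\le s$, so $1-s=y^2\le s$. Thus $s\ge1/2$ and $J[f-r]\le4\le8s$. ∎

We now have what we need for the main upper bound.

**Theorem 9** *There are absolute constants $c,C>0$ such that, for every $b\ge1$,*

$$\mathrm{opt}^{(b)}_2(\mathcal F_2)\le1+C\,2^{-c\,2^{b/2}} .$$

**Proof:** Fix integers $n\ge1$ and $N\ge2$, and divide $[0,1]$ into $N$ cells of equal length.

*The algorithm.* Stage 1 consists of the trials before the jump. Stage 2, if there is one, consists of the jump and all later trials. The learner recognizes the jump from the points alone.

Each stage has a reference function $r$. In stage 1, $r=0$. After predicting on the jump, the learner compares $f(x^*)$ with $0$ and chooses $r$ as in Lemma 8(c).

Put $\tilde y_1=0$. At the end of every later trial, apply Lemma 7 to $f(x_t)-r(x_t)$ to obtain $\tilde y_t$ with

$$|\tilde y_t-f(x_t)|\le\frac{|f(x_t)-r(x_t)|}N+2^{-n}.\tag{4}$$

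Call a trial *fresh* if it is the first of its stage to fall in its cell. In particular, trial 1 and the jump are fresh. On a fresh trial $t\ge2$, predict by applying LININT to the pairs $(x_i,\tilde y_i)$ with $i<t$, using the first estimate at any repeated point.

After each fresh trial $t$, start a copy of $\mathrm{LOCAL}(W,n)$ on its cell $W$, with target

$$h=f-r-(\tilde y_t-r(x_t)).$$

This copy handles all further trials of the same stage in $W$. Since $f-h$ is known, its predictions and comparisons translate into predictions and comparisons for $f$.

*The loss.* By Lemma 8, in each stage $f-r$ agrees at the presented points with a function $g$ such that $g(x_1)=0$ and $J[g]\le8s$. In particular, $|g|\le3\sqrt s$. By (4), every estimate is accurate to within

$$\Delta=\frac{3\sqrt s}N+2^{-n}.$$

We treat three kinds of trial.

On the jump, the prediction is the estimate at the nearest earlier point. By Lemma 8(b) and (4), this estimate is off by at most $\delta=s/N+2^{-n}\le1$. The squared error is therefore at most

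$$(\sqrt{1-s}+\delta)^2\le1-s+3\delta.\tag{5}$$

There are at most $2N$ other fresh trials. LININT predicts a convex combination of earlier values, so the error on such a trial is at most $\lambda_t+\Delta$. Since $(\lambda_t+\Delta)^2\le\frac32\lambda_t^2+3\Delta^2$, Lemma 8(a) bounds their total loss by

$$\tfrac34s+6N\Delta^2.\tag{6}$$

For a copy of LOCAL on $W$, we may replace $f-r$ by $g$ in its target without changing any answer or error. This target has absolute value at most $\Delta\le2$ at the fresh point, and $\omega_2^2=J_W[g]/N\le4$. By Lemma 6, the copy loses at most $Cn(\Delta^2+J_W[g]/N)$. Summing over the cells and both stages gives at most

$$Cn\Big(2N\Delta^2+\frac{16s}N\Big).\tag{7}$$

Now $N\Delta^2\le18s/N+2N4^{-n}$. Adding (5), (6) and (7), we find an absolute constant $C_0\ge1$ such that the total loss is at most

$$1-\frac s4+C_0\,n\Big(\frac sN+N2^{-n}\Big).$$

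Take $N=\lceil4C_0n\rceil$. The terms involving $s$ then have nonpositive sum, and the loss is at most $1+O(n^22^{-n})$.

*The number of bits.* Each trial uses at most

$$4+\lceil\log_2(2(n+1)N+1)\rceil\le2\log_2n+C_1$$

comparisons, where $C_1$ is absolute. For $b\ge C_1$, take $n=\lfloor2^{(b-C_1)/2}\rfloor$. For smaller $b$, use Corollary 5 and enlarge $C$. ∎

Theorems 1 and 9 together give the following.

**Corollary 10** *As $\epsilon\to0$, the least $b$ for which $\mathrm{opt}^{(b)}_2(\mathcal F_2)\le1+\epsilon$ is $\Theta(\log\log(1/\epsilon))$.*

## 4 Other loss functions

A bounded number of bits comes arbitrarily close to the exact-value optimum for all $p,q>1$. The proof does not require knowing that optimum.

**Theorem 11** *Let $1<p<\infty$ and $1<q\le\infty$. There are $c,C>0$, depending only on $p$ and $q$, such that for all $b\ge1$,*

$$\mathrm{opt}_p(\mathcal F_q)\le\mathrm{opt}^{(b)}_p(\mathcal F_q)\le\mathrm{opt}_p(\mathcal F_q)+C2^{-cb}<\infty .$$

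**Proof:** The first inequality holds because exact values can be used to answer comparisons. Put $\rho=\min\{p,q\}$, so that $\mathcal F_q\subseteq\mathcal F_\rho$. Lemma 4, applied with $\rho$, shows that $\mathrm{opt}^{(1)}_p(\mathcal F_q)$ is finite. We may therefore assume $b\ge4$. Let $n=2\lfloor b/2\rfloor$ and $N=2^{n/2}$.

Call $x_t$ an *anchor* if it is farther than $1/N$ from all earlier anchors. Thus $x_1$ is an anchor, and there are at most $N$ anchors. At each anchor $a$, use $n$ comparisons to find $\tilde y_a$ with $|\tilde y_a-f(a)|\le N^{-2}$.

The linear interpolant of the differences $\tilde y_a-f(a)$, extended by constants, has slopes of magnitude at most $2/N$. So the numbers $\tilde y_a/(1+2/N)$ are the exact values at the anchors of some function in $\mathcal F_q$. Give these numbers to an exact-value algorithm whose worst-case loss is at most $\mathrm{opt}_p(\mathcal F_q)+1/N$. On the anchors, use its predictions multiplied by $1+2/N$. By Minkowski's inequality, the loss on the anchors is at most

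$$\Big[\Big(1+\frac2N\Big)\Big(\mathrm{opt}_p(\mathcal F_q)+\frac1N\Big)^{1/p}+\frac1N\Big]^p=\mathrm{opt}_p(\mathcal F_q)+O(1/N).$$

Every other point lies in $W_a=[a-1/N,a+1/N]\cap[0,1]$ for some earlier anchor $a$. Assign it to one such anchor. Handle the points assigned to $a$ with a copy of $\mathrm{LOCAL}(W_a,n)$ whose target is $f-\tilde y_a$.

Each point of $[0,1]$ lies in at most two of the $W_a$, and $\omega_\rho(f,W_a)\le1$. Hence

$$\sum_a\omega_\rho(f,W_a)^p\le\sum_a\omega_\rho(f,W_a)^\rho\le2(2/N)^{\rho-1}.$$

By Lemma 6 with $\Delta=N^{-2}$, the copies together lose $O\big(n(N^{1-2p}+N^{1-\rho})\big)$. Both this and the $O(1/N)$ term are exponentially small in $b$. ∎

## 5 Trial sequences of bounded length

We finish by comparing VOTE with LININT separately for each target and each number of trials. Throughout this section, $f:[0,1]\to[-1,1]$ is continuous and $p\ge1$. Define

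$$\Lambda_p(f,m)=\sup_{\tau\in[0,1]^m}L_p(\mathrm{LININT},f,\tau),$$

which is nondecreasing in $m$. In view of Lemma 3, we want to bound $B_p$ in terms of $\Lambda_p$. Presenting only dyadic midpoints to LININT does not suffice, since they may miss a narrow spike. The next lemma supplies the additional points.

**Lemma 12** *Let $K$ be dyadic with $\beta_K>\eta>0$. There is a set $Z\subseteq K$ of three points such that:*

(a) *no point of $Z$ is interior to a dyadic $K'\subseteq K$ with $\beta_{K'}\le\eta/4$;*

(b) *$\max_{z\in Z}D_I(z)>\eta/4$ for every dyadic $I\supseteq K$.*

**Proof:** The maximal dyadic subintervals of $K$ with $\beta\le\eta/4$ form a finite partition of $K$. Let $g$ interpolate $f$ linearly at their endpoints. Then $|f-g|\le\eta/2$ on $K$, so $\max_K|g-\ell_K|>\eta/2$. This maximum is attained at a point $z$ of the partition, where $g(z)=f(z)$. Thus $D_K(z)>\eta/2$.

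Let $Z$ consist of $z$ and the two endpoints of $K$. All three are points of the partition, which gives (a).

For (b), note that $f(z)-\ell_K(z)$ equals $(f-\ell_I)(z)$ minus a convex combination of the values of $f-\ell_I$ at the endpoints of $K$. Hence $D_K(z)\le2\max_ZD_I$. ∎

**Lemma 13** *For every $n\ge1$, $\ B_p(f,n)\le6\cdot64^p\,\Lambda_p(f,2n+2)$.*

**Proof:** Let $T$ consist of the $n$ dyadic intervals with largest $\beta_I$, breaking ties in favor of longer intervals and omitting any with $\beta_I=0$. Then $T$ contains the ancestors of its members. Say that $I\in T$ has *rank* $i$ if $4^{-i-1}<\beta_I\le4^{-i}$.

Whenever $I\in T$ has a child in $T$ of the same rank, link $I$ to one such child. The links partition $T$ into descending *chains*, each of a single rank. Every proper descendant in $T$ of the last member of a chain has a higher rank than that chain.

For a chain $P$ of rank $i$, apply Lemma 12 to its last member with $\eta=4^{-i-1}$. Each $I\in P$ has $D_I>\beta_I/16$ at one of the three points. So one of these points, which we call $z_P$, satisfies

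$$\sum_{I\in P}D_I(z_P)^p\ge\frac13\sum_{I\in P}(\beta_I/16)^p .$$

Retain either the chains of even rank or those of odd rank, whichever carry at least half of $\sum_{I\in T}\beta_I^p$. Then

$$\sum_{P\text{ retained}}\ \sum_{I\in P}D_I(z_P)^p\ge\frac{B_p(f,n)}{6\cdot16^p}.\tag{8}$$

Let $\tau$ consist of $0$, $1$, and the midpoints $c_I$ of the members of $T$, in order of nonincreasing length. On $\tau$, LININT's error at $c_I$ is $D_I(c_I)$. Form $\tau'$ by inserting, for each retained $P$, the point $z_P$ just before the midpoint of the first member of $P$. Both sequences have length at most $2n+2$.

Let $I$ belong to a retained chain $P$, and consider the moment in $\tau'$ when its midpoint is due. Both endpoints of $I$ have appeared. We claim that no interior point of $I$ has appeared, except possibly $z_P$.

Earlier midpoints are not interior to $I$. Suppose that an earlier $z_Q$, with $Q\ne P$, is interior to $I$. The first member of $Q$ contains $z_Q$ and is at least as long as $I$, so it contains $I$. The last member $K$ of $Q$ also contains $z_Q$, so $K$ and $I$ are nested. If $K\subseteq I$, then $I\in Q$, which is false. Thus $I$ is a proper descendant of $K$, and its rank exceeds that of $Q$. By parity, it does so by at least 2. This contradicts Lemma 12(a), and proves the claim.

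Let $e_I$ be LININT's error at this moment. If $z_P$ is interior to $I$, the claim shows that the prediction is

$$\ell_I(c_I)+\mu\,(f-\ell_I)(z_P)\qquad\text{for some }\mu\in[1/2,1].$$

It follows that $D_I(z_P)\le2(D_I(c_I)+e_I)$. This also holds if $z_P$ is an endpoint of $I$, since then $D_I(z_P)=0$. The left side of (8) is therefore at most

$$2^{2p-1}\big(L_p(\mathrm{LININT},f,\tau)+L_p(\mathrm{LININT},f,\tau')\big)\le4^p\Lambda_p(f,2n+2),$$

which proves the lemma. ∎

**Theorem 14** *For every continuous $f:[0,1]\to[-1,1]$, every $p\ge1$ and every $\sigma\in[0,1]^m$, if at most $k$ answers are false, then*

$$L_p(\mathrm{VOTE},f,\sigma)\le2^p(60+6k)+1440\cdot1024^p\,\Lambda_p(f,m).$$

**Proof:** If $m\le3$, the bound holds because every error is at most 2. Otherwise let $n=\lfloor(m-2)/2\rfloor$, so that $2n+2\le m\le5n$. By Lemma 13,

$$B_p(f,m)\le5B_p(f,n)\le30\cdot64^p\Lambda_p(f,m).$$

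Now apply Lemma 3. ∎

As an illustration, we treat the exponent $p=1$, which Theorem 11 leaves out.

**Corollary 15** *On $m\ge2$ trials with a target in $\mathcal F_2$ and at most $k$ false answers, VOTE has absolute loss $O(k+\sqrt{\log m})$.*

**Proof:** If $i$ trials have $d_t\ge\delta>0$, then their points and $x_1$ are pairwise at least $\delta$ apart, so $\delta\le1/i$. Hence $\sum_td_t\le1+\ln m$. By (2) and Cauchy–Schwarz, $\Lambda_1(f,m)\le\sqrt{1+\ln m}$. Now apply Theorem 14. ∎

The dependence on $m$ is optimal: by [7, Theorem 21], an absolute loss of $\frac12\sqrt{\lfloor\log_2m\rfloor}$ is unavoidable on $\mathcal F_2$ even with exact values.

## References

[1] M. Sh. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, 73, 1967.

[2] A. Cohen, W. Dahmen, I. Daubechies, and R. DeVore. Tree approximation and optimal encoding. *Applied and Computational Harmonic Analysis*, 11, 2001.

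[3] P. Dewasurendra. Multiscale reward hedging from correct demonstrations. arXiv:2608.06825, 2026.

[4] V. Faber and J. Mycielski. Applications of learning theorems. *Fundamenta Informaticae*, 15(2):145–167, 1991.

[5] J. Geneson and E. Zhou. Online learning of smooth functions. *Theoretical Computer Science*, 2023. arXiv:2301.01434.

[6] P. W. Jones. Rectifiable sets and the traveling salesman problem. *Inventiones Mathematicae*, 102, 1990.

[7] D. Kimber and P. M. Long. On-line learning of smooth functions of a single variable. *Theoretical Computer Science*, 148, 1995. Statement numbers refer to the manuscript of April 12, 1994.

[8] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108, 1994.

[9] A. Liu, R. Paes Leme, and J. Schneider. Optimal contextual pricing and extensions. *ACM-SIAM Symposium on Discrete Algorithms*, 2021.

[10] P. M. Long. Improved bounds about on-line learning of smooth functions of a single variable. *Theoretical Computer Science*, 241:25–35, 2000.

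[11] J. Mao, R. Paes Leme, and J. Schneider. Contextual pricing for Lipschitz buyers. *Advances in Neural Information Processing Systems 31*, 2018.

[12] R. Paes Leme, C. Podimata, and J. Schneider. Corruption-robust contextual search through density updates. *Conference on Learning Theory*, 2022. Extended version: arXiv:2206.07528.

[13] W. Xie. Worst-case error bounds for online learning of smooth functions. *Conference on Learning Theory*, PMLR 336:6858–6884, 2026.

[14] S. Zuo. Corruption-robust Lipschitz contextual search. *Algorithmic Learning Theory*, 2024. arXiv:2307.13903.
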